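# Federated Learning with Unknown Mixture Weights: Excess Risk without the Agnostic Discrepancy

Claude

*Autonomous unpublished manuscript*

**Abstract.** A federated model is trained with estimated client weights but evaluated on a mixture whose true weights are unknown. Wei, Li, Liu and Wang bounded the resulting *excess risk*. For $K$ clients with $m$ samples each and $C$ classes, their bound has order $\Gamma+\Delta+\sqrt{C/m}$. Here $\Gamma$ is the discrepancy between the two mixtures and $\Delta$ is the average discrepancy between a client and the target. We show that $\Gamma$ can be removed when the total variation distance $\varepsilon$ between the weight vectors stays bounded below $1/2$. Our learner, `FedVote`, knows neither $\varepsilon$ nor $\Delta$ and attains
$$\Delta+\sqrt{\frac{C}{Km}}+\frac{\varepsilon}{\sqrt{m\,\min\{m,\ \log(e+\varepsilon^2K/C)\}}}.$$
With many clients, the last term falls below the $\varepsilon/\sqrt m$ limit of learning from untrusted batches. The general bound covers arbitrary weights, sample sizes and bounded losses. For balanced clients we also determine the minimax excess risk up to a factor $O(\sqrt{\log 2C})$, and up to a constant outside one range of $K$. The threshold $1/2$ is sharp.

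**Keywords:** Federated Learning · Non-IID · Excess Risk Bound · Minimax Rate.

## 1 Introduction

In federated learning (FL) [11], a server fits one model to data held by many clients. The client distributions differ, and the model is judged on a mixture of them. The server rarely knows the weights of this mixture, so it substitutes estimates such as the sample proportions. A client that receives too much weight then biases the model, however much data is collected.

Wei et al. [20] quantified this effect. At a fixed confidence level, their main theorem bounds the *excess risk* of weighted empirical risk minimization (ERM) by a constant times
$$\Gamma+\Delta+B\sqrt C\sum_k\frac{q_k+p_k}{n_k}\|\phi(X^k)\|_F+\frac{B\sqrt C}{n}\|\phi(X)\|_F+\sqrt V+\sum_k\frac{p_k}{\sqrt{n_k}},\tag{1}$$
in the notation of Section 2. A direct use of weighted Rademacher complexity [13, 5] removes $\Delta$ and pools the sampling terms, but it keeps the *agnostic discrepancy* $\Gamma$. Later studies obtain faster sampling terms under further assumptions [21, 2] or optimize the aggregation weights [8].

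Robust learning offers another route, which is to treat overweighted clients as corrupted. With an $\varepsilon$ fraction of adversarial batches of size $m$, Qiao and Valiant [14] showed that the optimal error for discrete distributions is of order $\varepsilon/\sqrt m$. The bounds of [4, 3] for hypothesis classes carry extra factors (Table 1). The recent filtering method of [17] removes a dimension factor under local strong convexity and smoothness. No method that tolerates adversarial batches can pass $\varepsilon/\sqrt m$ against such an adversary. An overweighted client, however, still draws i.i.d. samples. Similar structure is known to help in two scalar problems: estimating a Gaussian location under mean shifts [6], and estimating a population of coin biases [16, 19].

**Table 1.** Excess risk at fixed confidence when all but $\varepsilon K$ clients hold the target distribution, with $n=Km$. Here $\Delta=0$, while $\Gamma$ can be of order $\varepsilon$.

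| Result | Order of the bound |
|---|---|
| Wei et al. [20] | $\Gamma+\sqrt{C/m}$ |
| Weighted ERM [13, 5] | $\Gamma+\sqrt{C/n}$ |
| Konstantinov et al. [4] | $\sqrt{C/n}+\varepsilon\sqrt{(C+\log K)/m}$ |
| Jain and Orlitsky [3] (binary VC classes, large $K$) | $\varepsilon\sqrt{\log(1/\varepsilon)/m}$ |
| This paper | $\sqrt{C/n}+\varepsilon/\sqrt{m\min\{m,\log(e+\varepsilon^2K/C)\}}$ |

We exploit this structure uniformly over a hypothesis class, with no parametric model for the data. Each loss function is split into an *anchor*, taken from a small finite set, and a small *residual*. The server estimates the two parts from different client votes. Our contributions are the following.

- **Theory.** We prove an *excess risk* bound without $\Gamma$ and with a pooled complexity term (Theorem 3). For balanced clients we give a nearly matching lower bound in $K$, $m$, $C$, $\varepsilon$, $\Delta$, $\Gamma$ and the confidence level jointly (Theorem 4).
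- **Algorithm.** We construct `FedVote`, which adapts to the unknown weight error and heterogeneity. A new learner is necessary, because weighted ERM does not satisfy such a bound (Remark 3).

## 2 Preliminaries and Notations

Client $k\in\{1,\dots,K\}$ holds $n_k$ samples $z_i^k=(x_i^k,y_i^k)$ from $\rho_k$. All samples are independent, and $n=\sum_kn_k$. The target is $\rho=\sum_kp_k\rho_k$ for an unknown probability vector $p$. The server has a fixed estimate $q$ (written $\widehat p$ in [20]), which defines $\widetilde\rho=\sum_kq_k\rho_k$.

For $f$ in a hypothesis class $\mathcal H$, put $g_f(z)=\ell(f(x),y)\in[0,M]$. We write $Pg$ for the mean of $g$ under $P$, $\widehat\rho_k$ for the empirical measure of client $k$, and $g(z^k)$ for the vector $(g(z_i^k))_{i\le n_k}$. The *excess risk* of $f$ is $\rho g_f-\inf_{f'}\rho g_{f'}$. With $\mathrm{disc}(P,Q)=\sup_f|Pg_f-Qg_f|$, define
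$$\Gamma=\mathrm{disc}(\widetilde\rho,\rho),\qquad \Delta=\sum_kp_k\,\mathrm{disc}(\rho_k,\rho),\qquad \varepsilon=\sum_k(q_k-p_k)_+,\qquad V=\sum_k\frac{q_k^2}{n_k}.$$
For an integer *level* $L\ge1$, define
$$\tau_k(L)=\frac1{\sqrt{n_k\min\{n_k,L\}}},\qquad b_L=\sum_k(q_k-p_k)_+\,\tau_k(L).$$
The failure probability is $\delta\le1/100$, and $u=\log(1/\delta)$.

Let $\sigma$ denote independent uniform signs. The weighted Rademacher complexity [13] is
$$\widehat{\mathcal R}=\mathbb E_\sigma\sup_f\sum_{k,i}\frac{q_k}{n_k}\sigma_{ki}\,g_f(z_i^k),\qquad\mathcal R=\mathbb E\widehat{\mathcal R}.$$
The learner is given a number $d\in[1,\infty]$ such that, for all finite sequences of points $z_j$ and weights $a_j\ge0$,
$$\mathbb E_\sigma\sup_f\sum_j\sigma_ja_jg_f(z_j)\le M\sqrt d\,\|a\|_2.\tag{2}$$
The value $d=\infty$ is always allowed. To avoid measurability questions, we take $\mathcal H$ to be countable and enumerated.

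We use symmetrization, scalar contraction and McDiarmid's inequality in their standard forms. We also use Maurer's vector contraction inequality [10]. It states that if real maps $\varphi_k$ and vector maps $\mathbf v_k$ on a countable set satisfy $|\varphi_k(s)-\varphi_k(s')|\le\|\mathbf v_k(s)-\mathbf v_k(s')\|_2$, then
$$\mathbb E\sup_s\sum_k\sigma_k\varphi_k(s)\le\sqrt2\,\mathbb E\sup_s\sum_{k,j}\sigma_{kj}\mathbf v_k(s)_j.\tag{3}$$

The *linear class* of [20] consists of $f(x)=W^T\phi(x)\in\mathbb R^C$ with trace norm $\|W\|_*\le B$. We take $\phi$ to be fixed. Labels lie in $\mathbb R^C$, and $\ell(\cdot,y)$ is $\lambda$-Lipschitz in the Euclidean norm for each $y$. Restricting $W$ to a countable dense set changes no supremum. By (3), Cauchy–Schwarz and Jensen's inequality, the left side of (2) is at most $\lambda B(2C\sum_ja_j^2\|\phi(x_j)\|_2^2)^{1/2}$. Writing $\phi(X^k)$ for the feature matrix of client $k$ and $\phi(X)$ for the pooled one, we get
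$$\widehat{\mathcal R}\le\lambda B\Big(2C\sum_k\frac{q_k^2}{n_k^2}\|\phi(X^k)\|_F^2\Big)^{1/2}.\tag{4}$$
If $\|\phi\|_2\le\kappa$, we may take $d=\max\{1,2C\lambda^2B^2\kappa^2/M^2\}$.

## 3 Generalization Analysis

Fix $\gamma\in(0,1/2)$ and assume $\varepsilon\le1/2-\gamma$ throughout this section. Constants $c_\gamma$ depend only on $\gamma$. So does $A$, which is chosen large enough for the finitely many inequalities below. In the constructions and proofs we rescale the loss so that $M=1/4$.

A *scale* is a number $t\in\{1/2,1/4,\dots\}$ with $t\ge A\sqrt{uV}$. A level $L\ge2$ is *admissible* for $t$ if
$$A\,4^L\sqrt{(d+u)V}\le t.\tag{5}$$
At scale $t$ and level $L$, we use the widths
$$h=\gamma t/240,\qquad h_k=h+8\tau_k(L).\tag{6}$$
Put $a_k=\min\{p_k,q_k\}$. Then
$$\sum_ka_k=1-\varepsilon,\qquad\sum_k(q_k-a_k)h_k=\varepsilon h+8b_L.\tag{7}$$

It suffices to estimate $\rho g_f$ uniformly in $f$. We assign an anchor $\pi f\in\mathcal H$ to each $f$. With one estimator $\widehat\theta$ for residuals and another $\check\theta$ for anchors, the error of the sum is at most
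$$\underbrace{\big|\widehat\theta(g_f-g_{\pi f})-\rho(g_f-g_{\pi f})\big|}_{\textit{residual error}}+\underbrace{\big|\check\theta(g_{\pi f})-\rho g_{\pi f}\big|}_{\textit{anchor error}}.\tag{8}$$

### 3.1 Bounds of Two Error Terms

Clipping a client's empirical mean introduces bias when the loss distribution is skewed. Randomized rounding before clipping avoids this. For $h>0$ and $x\in\mathbb R^m$, define the *rounded vote*
$$\Lambda(x)=\mathbb E_U\,\chi\Big(\frac1m\sum_{i=1}^m\lfloor x_i+U_i\rfloor\Big),\qquad\chi(y)=\frac{hy}{h+|y|},$$
where the $U_i$ are independent and uniform on $[0,1)$. Let $\bar x$ denote the mean of the coordinates of $x$.

**Lemma 1 (Rounded Vote).**

(a) *$\Lambda$ is odd and $|\Lambda|\le h$. It is strictly increasing and $1/m$-Lipschitz in each coordinate.*

(b) *For all $x,x'$ and all real $c$,*
$$|\Lambda(x)-\Lambda(x')|\le|\bar x-\bar x'|+\frac{2}{hm^{3/2}}\|x-x'-c\mathbf 1\|_2.$$

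(c) *Let $X_1,\dots,X_m\in[-1,1]$ be i.i.d. with mean $t\ge0$, and let $s\ge\sqrt{2\mathbb E(X_1)_-/m}+1/m$. Then*
$$\mathbb E\Lambda(X)\ge\frac{h^2t}{(h+s)(h+s+t)}.$$

*Proof.* Put $Y_i=\lfloor x_i+U_i\rfloor$. Negating $x_i$ negates $Y_i$ in law, so $\Lambda$ is odd. It is continuous and bounded by $h$. The derivative $\chi'(y)=h^2/(h+|y|)^2$ lies in $(0,1]$ and is $2/h$-Lipschitz. For noninteger $x_i$, the derivative $\partial_i\Lambda$ is the expected increment of $\chi$ over an interval of length $1/m$ that has $\bar Y$ as an endpoint. This proves (a), and it also gives
$$\Big|\partial_i\Lambda-\frac1m\mathbb E\chi'(\bar Y)\Big|\le\frac2{hm^2}.$$

For (b), write $x-x'=(\bar x-\bar x')\mathbf 1+v$. By (a), moving along the first part changes $\Lambda$ by at most $|\bar x-\bar x'|$. Along $v$ the common term $\mathbb E\chi'(\bar Y)/m$ cancels, since $\sum_iv_i=0$. The change is therefore at most $2\|v\|_1/(hm^2)$. Finally, $\|v\|_1\le\sqrt m\|v\|_2\le\sqrt m\|x-x'-c\mathbf 1\|_2$.

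For (c), put $\alpha=\mathbb E(X_1)_-$. The rounded variables are i.i.d. on $\{-1,0,1\}$, with mass $\alpha$ at $-1$ and mass $\alpha+t$ at $1$. For $r\in[0,t]$, let $G(r)$ be the value of $\mathbb E\chi(\bar Y)$ when these masses are $\alpha$ and $\alpha+r$. By symmetry, $G(0)=0$.

Let $S'$ be a sum of $m-1$ such variables. Each can be written as a symmetric variable of variance $2\alpha$ plus a Bernoulli$(r)$ variable, so $\mathbb E|S'|\le\sqrt{2\alpha m}+mr$. By Jensen's inequality,
$$G'(r)=m\,\mathbb E\Big[\chi\Big(\frac{S'+1}m\Big)-\chi\Big(\frac{S'}m\Big)\Big]\ge\mathbb E\frac{h^2}{(h+(|S'|+1)/m)^2}\ge\frac{h^2}{(h+s+r)^2}.$$
Integrating over $[0,t]$ proves (c). ∎

Let $\Lambda_k$ be the rounded vote with size $n_k$ and width $h_k$. For $|g|\le1/4$, let $\widehat\theta_{t,L}(g)$ be the zero of
$$S(\theta)=\sum_kq_k\Lambda_k\big(g(z^k)-\theta\mathbf 1\big).\tag{9}$$
It exists and is unique, since $S$ is continuous and strictly decreasing with $S(-1/4)\ge0\ge S(1/4)$. The residual classes are $\mathcal G_1=\{g_f:f\in\mathcal H\}$ and
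$$\mathcal G_L=\{g_f-g_{f'}:\ \widetilde\rho\,|g_f-g_{f'}|\le\gamma/(2L)\},\qquad L\ge2.$$

**Theorem 1 (Residual Error Bound).** *Let $t$ be a scale with $t\ge A(\Delta+\sqrt L\,\mathcal R+b_L)$. With probability at least $1-2e^{-t\sqrt{u/V}}$, every $g\in\mathcal G_L$ satisfies $|\widehat\theta_{t,L}(g)-\rho g|\le t$.*

*Proof.* Define $Q(g)=\sum_ka_k\Lambda_k\big(g(z^k)+(t-\rho_kg)\mathbf 1\big)$. We have $\sum_ka_k|\rho_kg-\rho g|\le2\Delta$. Lemma 1(a) and (7) then give
$$S(\rho g-t)\ge Q(g)-2\Delta-\varepsilon h-8b_L.\tag{10}$$

We first bound $\mathbb EQ(g)$. Under $\rho_k$, the variable $g-\rho_kg+t$ lies in $[-1,1]$ and has mean $t$. Its negative part has mean at most $\frac12\rho_k|g-\rho_kg|\le\rho_k|g|$. By Lemma 1(c), every client has a nonnegative expected vote.

If $\rho_k|g|\le1/L$, we can take $s=3\tau_k(L)$ in that lemma. Put $y=h+5\tau_k(L)$. Then $h_k^2/(h_k+s)\ge h_k-s=y$ and $h_k+s\le3y$. The expected vote of such a client is thus at least
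$$\frac{yt}{3y+t}\ge\frac{ht}{3h+t}\ge(1-\gamma/2)h.$$
The other clients have total $q$-weight at most $\gamma/2$ by Markov's inequality, and there are none if $L=1$. Hence
$$\mathbb EQ(g)\ge(1-\varepsilon-\gamma)h\ge(\varepsilon+\gamma)h.\tag{11}$$

Next we bound $Z=\sup_{g\in\mathcal G_L}(\mathbb EQ(g)-Q(g))$. Since $h_k\ge8/\sqrt{n_kL}$, Lemma 1(b) shows that the $k$-th vote in $Q(g)$ is $\sqrt2$-Lipschitz with respect to
$$\mathbf v_k(g)=\Big(\widehat\rho_kg-\rho_kg,\ \ \frac{\sqrt L}{n_k}\,g(z^k)\Big)\in\mathbb R^{1+n_k}.$$
Symmetrizing over clients and applying (3), we obtain
$$\mathbb EZ\le4\,\mathbb E\sup_g\sum_k\sigma_ka_k(\widehat\rho_kg-\rho_kg)+4\sqrt L\ \mathbb E\sup_g\sum_{k,i}\frac{a_k}{n_k}\sigma_{ki}\,g(z_i^k).$$
The second expectation is at most $2\mathcal R$, because $a_k\le q_k$ and $g$ is a loss or a difference of two losses. Symmetrizing over samples, conditionally on $(\sigma_k)$, bounds the first expectation by $4\mathcal R$. So $\mathbb EZ\le24\sqrt L\,\mathcal R$.

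One sample of client $k$ changes $Z$ by at most $q_k/n_k$. Therefore $Z\le24\sqrt L\,\mathcal R+\gamma h/2$, except with probability at most $\exp(-\gamma^2h^2/(2V))$. As $t\ge A\sqrt{uV}$, this probability is at most $e^{-t\sqrt{u/V}}$. On the good event, (10) and (11) give
$$S(\rho g-t)\ge\gamma h/2-2\Delta-8b_L-24\sqrt L\,\mathcal R>0$$
for all $g\in\mathcal G_L$. Thus $\widehat\theta_{t,L}(g)>\rho g-t$. Since the votes are odd, the same argument for $-\mathcal G_L$ gives the other side. ∎

The *residual error* improves with $L$ because smaller residuals permit narrower votes. We now choose anchors that make all residuals small.

For $L\ge2$ and $d<\infty$, put $\eta=\gamma/(8L)$ and $N_L=\lceil2L(d+u)/\eta^2\rceil$. Then
$$N_L\le N_L\log(1/\eta)\le c_\gamma2^L(d+u).\tag{12}$$
Independently of the data, draw $N_L$ i.i.d. indices, choosing $(k,i)$ with probability $q_k/n_k$. Call two hypotheses equivalent if their values $\lfloor g_f/\eta\rfloor$ agree at all drawn samples. Let $\pi_Lf$ be the first hypothesis equivalent to $f$. There are at most $\eta^{-N_L}$ anchors, and they depend only on the drawn samples.

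**Lemma 2 (Anchors).** *Suppose $L$ is admissible for some scale. With probability at least $1-2e^{-4Lu}$, we have $g_f-g_{\pi_Lf}\in\mathcal G_L$ for every $f$.*

*Proof.* By contraction and (2), the class $\{|g_f-g_{f'}|\}$ has Rademacher average at most $\sqrt d\,\|w\|_2/2$ for any weights $w$. Consider a $w$-weighted average over independent points. By symmetrization and McDiarmid's inequality, its expectation exceeds it by at most $\|w\|_2(\sqrt d+\sqrt{Lu})$ uniformly over this class, except with probability $e^{-4Lu}$. This deviation is at most $\eta$ if $\|w\|_2^2\le1/N_L$.

Apply this first to $\widehat\rho=\sum_kq_k\widehat\rho_k$, whose expectation is $\widetilde\rho$. Here $\|w\|_2^2=V\le1/N_L$ by (5) and (12). Apply it again, conditionally on the data, to the $N_L$ drawn samples, which are i.i.d. from $\widehat\rho$. At these samples $|g_f-g_{\pi_Lf}|\le\eta$. Hence $\widetilde\rho\,|g_f-g_{\pi_Lf}|\le3\eta\le\gamma/(2L)$. ∎

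An anchor may have large variance, so the rounded vote cannot resolve its mean below $1/\sqrt{n_k}$. For anchors we instead use an unbiased estimate of a steep polynomial.

**Lemma 3 (Polynomial Vote).** *Let $h\ge8/\sqrt{m\min\{m,L\}}$. There are functions $\psi:[-1,1]\to[-h,h]$ and $\Psi:[-1,1]^m\to\mathbb R$ with the following properties.*

(a) *$\psi$ is odd, nondecreasing and $2$-Lipschitz, and $\psi(x)\ge hx/(x+60h)$ on $[0,1]$.*

(b) *$\mathbb E\Psi(X)=\psi(\mathbb EX_1)$ for all i.i.d. $X_1,\dots,X_m\in[-1,1]$.*

(c) *$|\partial_i\Psi|\le2^{L+2}/m$ for all $i$.*

*Proof.* If $h\ge1$, take $\psi(x)=x$ and $\Psi(x)=\bar x$. Otherwise let $r$ be the largest odd integer not exceeding $\max\{1,1/(2h)\}$, so that $1/(6h)\le r\le1/h$. The Fejér kernel defines an even polynomial $F$ of degree $\nu=2r-2$ through
$$F(2\sin w)=\Big(\frac{\sin rw}{r\sin w}\Big)^2.$$
On $(0,2]$ we have $0\le F(x)\le\min\{1,4/(rx)^2\}$. On $[0,2/r]$ we have $F\ge4/\pi^2$, because there $rw\le\pi/2$.

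Put $G(x)=\int_0^xF$, $I=G(2)$ and $\psi=hG/I$. The bounds on $F$ give
$$\frac8{\pi^2r}\le I\le\frac4r,\qquad I-G(x)\le\frac4{r^2x},\qquad G(x)\ge\frac4{\pi^2}\min\Big\{x,\frac2r\Big\}.$$
Treating $x\le2/r$ and $x>2/r$ separately, we find $(I-G(x))/G(x)\le\pi^2/(rx)\le60h/x$. Also $h/I\le\pi^2/8\le2$. This proves (a).

If $r=1$, then $\psi$ is linear and we take $\Psi(x)=\psi(\bar x)$. Assume now $r\ge3$, so that $\deg\psi=2r-1\le1/h\le m/8$. For a polynomial $P(y)=\sum_jc_j(y-y_0)^j$ of degree at most $N$, define its polar form
$$\mathcal B_NP(x)=\sum_jc_j\binom Nj^{-1}e_j(x-y_0\mathbf 1),\qquad x\in\mathbb R^N,$$
where $e_j$ is the elementary symmetric polynomial. This is the unique symmetric multi-affine polynomial equal to $P$ on the diagonal, so it does not depend on $y_0$.

Set $\Psi=\mathcal B_m\psi$. Multi-affinity gives (b). With $N=m-1$, termwise differentiation gives
$$\partial_i\Psi(x)=\frac{h}{Im}\,\mathcal B_NF(x_{-i}).$$
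It remains to show that $|\mathcal B_NF|\le2^{L+1}$ on $[-1,1]^N$.

Fix $x\in[-1,1]^N$, and expand $F$ around $y_0=\bar x$ with coefficients $c_j$. The ratio $\sin rw/(r\sin w)$ is an average of exponentials with frequencies of modulus at most $r-1$. Hence $|F(2\sin w)|\le e^{\nu|\mathrm{Im}\,w|}$ for complex $w$. The derivative of $\arcsin(z/2)$ has modulus below $1$ on $|z|\le3/2$. It follows that $|F(z)|\le e^{\nu|z-y_0|}$ when $|z-y_0|\le1/2$. Cauchy's estimate at radius $j/(2\nu)$ gives
$$|c_j|\le e^{j/2}(2\nu/j)^j,\qquad1\le j\le\nu.$$

The vector $v=x-y_0\mathbf 1$ satisfies $\sum_iv_i=0$ and $\sum_iv_i^2\le N$. From $|1+zv_i|^2\le\exp(2v_i\mathrm{Re}\,z+v_i^2|z|^2)$ we get $|\prod_i(1+zv_i)|\le e^{N|z|^2/2}$. Cauchy's estimate at radius $\sqrt{j/N}$ gives $|e_j(v)|\le(eN/j)^{j/2}$. Using $\binom Nj\ge(N/j)^j$ and $(y/j)^j\le e^{y/e}$, we obtain
$$\frac{|c_je_j(v)|}{\binom Nj}\le2^{-j}\Big(\frac{16e^2\nu^2}{jN}\Big)^{j/2}\le2^{-j}e^{8e\nu^2/N}\le2^{-j}\,2^L.$$
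The last step uses $\nu^2\le h^{-2}\le mL/64$, $N\ge m/2$ and $e/4<\log2$. Since $|c_0|\le1$, summing over $j$ proves (c). ∎

For a scale $s$, let $\Psi_k$ be the polynomial vote with size $n_k$ and the width (6) at $(s,L)$. Put
$$T_s(\theta)=\sum_kq_k\Psi_k\big(g(z^k)-\theta\mathbf 1\big).$$
This score need not be monotone, so we use a search with shrinking steps. Start from $\theta=0$. For $s=1/2,1/4,\dots,t$ in turn, perform twice the update
$$\theta\leftarrow\theta+\tfrac s4\,\mathrm{sgn}\,T_s(\theta),\tag{13}$$
with $\mathrm{sgn}\,0=1$. Call the result $\check\theta_{t,L}(g)$. Throughout, $|\theta|\le1/2$, so all votes are defined.

**Theorem 2 (Anchor Error Bound).** *Let $L$ be admissible for a scale $t\ge A(\Delta+b_L)$. With probability at least $1-e^{-t\sqrt{u/V}}$, every anchor loss $g=g_{\pi_Lf}$ satisfies $|\check\theta_{t,L}(g)-\rho g|\le t$.*

*Proof.* Condition on the drawn indices and on the samples at these indices. This fixes the anchors. Let $T_s'$ be the score after these samples are replaced by fresh independent copies. Conditionally, the modified data have the law of the original data. By Lemma 3(c), one sample of client $k$ changes the score by at most $2^Lq_k/n_k$. Cauchy–Schwarz gives
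$$|T_s-T_s'|\le2^L\sqrt{N_LV}.$$

Fix a scale $s\ge t$ and put $h=\gamma s/240$. Fix an anchor loss $g$ and a point $\theta\in(s/4)\mathbb Z\cap[-1/2,1/2]$ with $s/4\le\rho g-\theta\le s$. By Lemma 3(a), $\psi_k(s/4)\ge h/(1+\gamma)\ge(1-\gamma)h$. Together with Lemma 3(b) and (7), this yields
$$\mathbb ET_s'(\theta)=\sum_kq_k\psi_k(\rho_kg-\theta)\ge(1-\varepsilon)(1-\gamma)h-2\Delta-\varepsilon h-8b_L\ge\gamma h-2\Delta-8b_L.$$
The hypothesis on $t$, (5) and (12) imply $2\Delta+8b_L+2^L\sqrt{N_LV}\le\gamma h/2$. By McDiarmid's inequality, $T_s(\theta)>0$ except with probability at most $\exp(-\gamma^2h^2/(2\cdot4^LV))$. The case $s/4\le\theta-\rho g\le s$ is symmetric.

Each anchor has at most nine such grid points. The probability of a wrong sign at any of them is therefore at most
$$9\,\eta^{-N_L}\exp\Big(-\frac{\gamma^2h^2}{2\cdot4^LV}\Big)\le e^{-2s\sqrt{u/V}}.$$
Here we used (12) and $s^2/(4^LV)\ge As\sqrt{(d+u)/V}\ge A^24^L(d+u)$. The sum over $s=t,2t,\dots$ is at most $e^{-t\sqrt{u/V}}$.

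Suppose all these signs are correct. Assume stage $s$ starts with $|\theta-\rho g|\le s$, as it does for $s=1/2$. The iterates of this stage lie in $(s/4)\mathbb Z$, so one update changes an error $y\le s$ into at most $\max\{y-s/4,\,s/2\}$. After two updates the error is at most $s/2$. Induction over the stages finishes the proof. ∎

The *anchor error* involves a trade-off. Raising $L$ lowers the bias $b_L$ but amplifies the sampling noise exponentially. This is the source of the logarithm in our rate.

*Remark 1 (Proof Ingredients).* Bounding robust scores by contraction follows Minsker [12], and Lugosi and Mendelson [9] treat a net and its residuals separately. Unbiased polynomial estimates from small batches are used in [16], and the resolution $1/\sqrt{m\min\{m,\log K\}}$ appears for coin biases in [19]. The Cauchy estimate for $e_j(v)$ is of the kind used by Roos [15]. Randomized rounding is a standard device. The new steps are the two votes with their pathwise derivative bounds, and their combination in (8).

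### 3.2 Excess Risk Bound

For each scale $t$, let $L(t)$ be the largest admissible level, or $1$ if there is none. With $L=L(t)$, define
$$\widehat\mu_t(f)=\begin{cases}\widehat\theta_{t,1}(g_f),&L=1,\\[2pt] \check\theta_{t,L}(g_{\pi_Lf})+\widehat\theta_{t,L}(g_f-g_{\pi_Lf}),&L\ge2.\end{cases}\tag{14}$$
We combine the scales by a variant of Lepski's method [7]. Put $\widetilde\mu_1=0$. Going down through the scales, let $\widetilde\mu_t(f)$ be the projection of $\widehat\mu_t(f)$ onto $[\widetilde\mu_{2t}(f)-6t,\ \widetilde\mu_{2t}(f)+6t]$. `FedVote` returns a hypothesis $\widehat f$ that minimizes the last of these functions to within $M\sqrt V$.

**Theorem 3 (Excess Risk Bound).** *Let the loss take values in $[0,M]$, and let $\varepsilon\le1/2-\gamma$. With probability at least $1-\delta$, the excess risk of $\widehat f$ is at most*
$$c_\gamma\Big(\Delta+\min\Big\{\widehat{\mathcal R}+M\sqrt{uV}+Mb_1,\ \ M\min_{L\ge2}\big[4^L\sqrt{(d+u)V}+b_L\big]\Big\}\Big).\tag{15}$$
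*The learner is not given $p$, $\varepsilon$ or $\Delta$.*

*Proof.* With $M=1/4$, put
$$t^*=2A\Big(\Delta+\min\Big\{\mathcal R+\sqrt{uV}+b_1,\ \min_{L\ge2}\big[4^L\sqrt{(d+u)V}+b_L\big]\Big\}\Big).$$
We show that the excess risk is at most $33t^*$. This is trivial if $t^*>1/2$, so assume otherwise.

Let $L^*$ attain the minimum, with $L^*=1$ for the first entry. Every dyadic $t\in[t^*,1/2]$ is a scale with $L(t)\ge L^*$. Since $b_L$ is nonincreasing, $2A(\Delta+b_{L(t)})\le t$.

We also have $2A\sqrt{L(t)}\,\mathcal R\le t$. If $L(t)=1$, this holds because $L^*=1$. Otherwise it follows from $\mathcal R\le\sqrt{dV}/4$ and (5).

Theorem 1 therefore applies at all these scales, as do Lemma 2 and Theorem 2 whenever $L(t)\ge2$. By (8),
$$\sup_f|\widehat\mu_t(f)-\rho g_f|\le2t\quad\text{for all scales }t\ge t^*,$$
except with probability at most $3\sum_{i\ge0}e^{-2^iAu}+2\sum_{L\ge2}e^{-4Lu}\le\delta/2$.

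On this event, induction shows that no projection is active at a scale $t\ge t^*$. Let $\bar t<2t^*$ be the smallest such scale. The later steps move the estimate by at most $6(\bar t/2+\bar t/4+\cdots)=6\bar t$. The final estimate is thus uniformly within $16t^*$ of the risk, and the excess risk is at most $32t^*+\sqrt V\le33t^*$.

Finally, McDiarmid's inequality gives $\mathcal R\le\widehat{\mathcal R}+\sqrt{uV}$ with probability at least $1-\delta/2$. Undoing the rescaling gives (15). ∎

For balanced clients the best level is explicit. Define
$$\omega_v(\varepsilon)=\frac{\varepsilon}{\sqrt{m\,\min\{m,\ \log(e+\varepsilon^2K/v)\}}}.$$

**Corollary 1 (Balanced Clients).** *Consider the linear class with $M=\lambda=B=\kappa=1$, $n_k=m$ and $q_k=1/K$. Suppose the weight error is at most $\varepsilon\le1/2-\gamma$. With probability at least $1-\delta$, the excess risk is at most*
$$c_\gamma\Big(\Delta+\sqrt{(C+u)/n}+\omega_{C+u}(\varepsilon)\Big).$$

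*Proof.* Here $V=1/n$, $d=2C$ and $b_L\le\varepsilon/\sqrt{m\min\{m,L\}}$. Put $X=\varepsilon^2K/(C+u)$. If $X<e^8$, use (4) and the first entry of (15).

Otherwise take $L=\lfloor\frac14\log X\rfloor\ge2$, which has the order of $\log(e+X)$. Then $4^L\sqrt L\le e^{2L}\le\sqrt X$, so $4^L\sqrt{(d+u)V}\le\sqrt2\,\varepsilon/\sqrt{mL}$. ∎

The rounded vote alone also improves the bounds of [4, 3] in their own adversarial model.

**Corollary 2 (Adversarial Clients).** *Let $p_k=q_k=1/K$ and $n_k=m$. Suppose an adversary sees all data and then replaces the samples of at most $\alpha K$ clients, where $\alpha\le1/2-\gamma$. With probability at least $1-\delta$, `FedVote` run with $d=\infty$ has excess risk at most*
$$c_\gamma\big(\Delta+\mathcal R+M\sqrt{u/n}+M\alpha/\sqrt m\big).$$

*Proof.* Only level $1$ is used. By Lemma 1(a), the replacement changes (9) by at most $2\alpha h+16\alpha/\sqrt m$, for all $g$ and $\theta$. For the original data, (11) with $\varepsilon=0$ gives $\mathbb EQ(g)\ge(1-\gamma)h\ge(2\alpha+\gamma)h$. The proof of Theorem 1 therefore holds with $2\alpha/\sqrt m$ in place of $b_1$. So does the bound $33t^*$ in the proof of Theorem 3. ∎

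*Remark 2 (Novelty).* Compared with (1), the bound (15) has no term $\Gamma$. By (4), the sum of the client complexities is replaced by their Euclidean norm, which saves a factor $\sqrt K$ for balanced clients. Wrong weights cost at most $Mb_1$, which contains no complexity factor and vanishes as the local samples grow. For fixed $m$ and $K\to\infty$, this cost falls to order $\varepsilon/m$.

Corollary 2 removes the factor $\sqrt{\log(1/\alpha)}$ from the classification bound of [3]. For an adversary that selects clients after seeing the data, it replaces the term $\widetilde O(\alpha^{1/4}/\sqrt m)$ of [4] by $\alpha/\sqrt m$.

## 4 Algorithm

Algorithm 1 collects the steps of Section 3, with the loss rescaled to $[0,1/4]$.

**Algorithm 1** `FedVote`. The inputs are $q$, $(n_k)$, $d$, $\gamma$ and $\delta$.

*Server*

1. Set $\widetilde\mu=0$. Draw the indices that define $\pi_L$ for each level $L=L(t)\ge2$ in use.
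2. For each scale $t$ in decreasing order, and each $f\in\mathcal H$:
   - obtain $\widehat\mu_t(f)$ in (14) from the zero of (9) and, if $L(t)\ge2$, the search (13);
   - move $\widetilde\mu(f)$ to the point nearest $\widehat\mu_t(f)$ within distance $6t$.
3. Return an $M\sqrt V$-approximate minimizer of $\widetilde\mu$.

*Client $k$, on a query $(g,\theta,t,L)$*

1. Compute the width $h_k$ in (6).
2. Return $\Lambda_k(g(z^k)-\theta\mathbf 1)$ for a residual query, or $\Psi_k(g(z^k)-\theta\mathbf 1)$ for an anchor query.

Each vote is one real number, and the server needs only their weighted sum. The anchors also use rounded losses at the drawn samples. Like ERM with a nonconvex loss, the procedure involves a global search over $\mathcal H$. Our guarantees are statistical, and we do not claim computational or communication efficiency.

## 5 Optimality

We work in the setting of Corollary 1 with $K\ge2$. In this section $\varepsilon$, $\Delta$ and $\Gamma$ denote upper bounds on the three quantities of Section 2, and the learner may know them.

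Let $\mathfrak M$ be the infimum of the numbers $r$ with the following property. For every loss and feature map allowed in Corollary 1, some learner has excess risk at most $r$ with probability at least $1-\delta$, on every instance $(p,\rho_1,\dots,\rho_K)$ that obeys the three bounds. Define
$$\Phi(v)=\min\Big\{1,\ \sqrt{\frac{C+u}n}+\min\big\{\Gamma,\ \varepsilon,\ \min\{1,K\varepsilon\}\Delta+\omega_v(\varepsilon)\big\}\Big\}.$$

**Theorem 4 (Minimax Excess Risk).** *There is a universal $c>0$ such that, for $\varepsilon\le1/2-\gamma$,*
$$c\,\Phi(u)\le\mathfrak M\le c_\gamma\,\Phi(C+u).$$
*If $\varepsilon\ge1/2$ and $K$ is even, then $\mathfrak M$ has the order of $\min\{1,\sqrt{(C+u)/n}+\Gamma\}$, even when $\Delta=0$.*

*Proof. Upper bounds.* By symmetrization and McDiarmid's inequality, weighted ERM has excess risk at most $2\,\mathrm{disc}(\widetilde\rho,\rho)+O(\sqrt{(C+u)/n})$. Moreover, $\mathrm{disc}(\widetilde\rho,\rho)\le\min\{\Gamma,\varepsilon\}$. If $K\varepsilon\le1/2$, then $p_k\ge1/(2K)$ and $|q_k-p_k|\le\varepsilon\le2K\varepsilon p_k$. In that case
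$$\mathrm{disc}(\widetilde\rho,\rho)\le\sum_k|q_k-p_k|\,\mathrm{disc}(\rho_k,\rho)\le2K\varepsilon\Delta.$$
If $K\varepsilon>1/2$ and $\varepsilon\le1/2-\gamma$, use whichever of ERM and `FedVote` has the smaller guarantee.

*A testing problem.* Take $\phi$ to be a constant unit vector, so that a hypothesis is a point $w$ of the unit ball of $\mathbb R^C$. Use two labels, identified with $y=\pm1$, and the loss $(1-w_1y)/2$ clipped to $[0,1]$. Let $P_\beta$ be the label law with mean $\beta$. Then $\mathrm{disc}(P_\beta,P_{\beta'})=|\beta-\beta'|/2$.

If the target mean is $\pm t$, a learner yields a test that decides "$+$" when $w_1>0$. A wrong decision costs excess risk at least $t/2$. The Bretagnolle–Huber inequality [18] states that the two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$. Since $\frac14\delta^{1/4}>4\delta$,
$$\mathrm{KL}\le u/4\quad\Longrightarrow\quad\text{one of the two error probabilities exceeds }4\delta.\tag{16}$$

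*Step 1: sampling error.* Let $p=q$ and let all clients have the same law. For $t=\min\{1/2,\frac14\sqrt{u/n}\}$ we have $\mathrm{KL}(P_t^n\|P_{-t}^n)\le3nt^2\le u/4$. So $\mathfrak M\ge t/2$ by (16).

For $C\ge4$ we add a standard packing argument. Choose $J\ge2^C$ points $w^{(j)}$ of the unit ball at mutual distance at least $1/2$. Identify $2^J$ labels with the vectors $y\in\{\pm1\}^J$, and set
$$\ell(w,y)=\tfrac12-\sum_jy_j\big(\tfrac14-\|w-w^{(j)}\|_2\big)_+.$$
The bumps are positive on disjoint balls, so this loss is $1$-Lipschitz with values in $[0,1]$.

Under the $j$-th law, let the signs be independent, with mean $t=\min\{1,\sqrt{C/(8n)}\}$ in coordinate $j$ and mean zero elsewhere. Excess risk below $t/4$ identifies $j$. Each law has divergence at most $t^2$ from the uniform law. By Fano's inequality [18], the average error probability is at least $1-(nt^2+\log2)/\log J\ge1/2$. The two constructions together give $\mathfrak M\ge c\min\{1,\sqrt{(C+u)/n}\}$.

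*Step 2: unknown weights.* Assume $\varepsilon>0$. Put $j=\min\{\lceil\varepsilon K\rceil,\lfloor K/2\rfloor\}$ and $\varepsilon'=\min\{\varepsilon,j/K\}\ge\varepsilon/3$. Give $j$ clients label mean $b$, another $j$ clients mean $-b$, and the rest mean zero. Obtain $p$ from $q$ by moving mass $\varepsilon'$ from one of the first two groups to the other.

The two directions give the same data law and target means $\pm2\varepsilon'b$. The agnostic discrepancy is $\varepsilon'b$. The average discrepancy is at most $2jb/K\le2(\varepsilon+1/K)b$. Taking $b=\min\{1,\ \Gamma/\varepsilon,\ \Delta/(2\varepsilon+2/K)\}$ in (16) gives
$$\mathfrak M\ge\varepsilon'b\ge\tfrac1{12}\min\big\{\Gamma,\ \varepsilon,\ \min\{1,K\varepsilon\}\Delta\big\}.$$
If $\varepsilon\ge1/2$ and $K$ is even, then $\varepsilon'=1/2$ and $p$ is supported on one group. The average discrepancy is then zero, so we may take $b=\min\{1,\Gamma\}$. With Step 1, this proves the last assertion of the theorem.

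*Step 3: hidden overweighted clients.* We show that $\mathfrak M\ge c\min\{\Gamma,\omega_u(\varepsilon)\}$, using the duality method for matching moments (see [1]). The function $\omega_u$ is continuous and vanishes at zero. After decreasing $\varepsilon$ if necessary, it therefore suffices to treat $\omega_u(\varepsilon)\le\Gamma$.

Put $X=\varepsilon^2K/u$. If $X<3$, then $\omega_u(\varepsilon)\le\min\{1,\sqrt{3u/n}\}$ and Step 1 applies. Otherwise set
$$J=\min\{m,\lceil\log(e+X)\rceil\},\qquad a=\frac1{10}\sqrt{\frac Jm},\qquad t=\frac{\varepsilon a}{8J}.$$
Then $\omega_u(\varepsilon)/120\le t\le\omega_u(\varepsilon)/80$.

For a polynomial $P$ of degree at most $J$, Bernstein's inequality states that $|P'(x)|\le J\|P\|/\sqrt{a^2-x^2}$, where $\|P\|$ is the maximum of $|P|$ on $[-a,a]$. Hence $|P(t)-P(-t)|\le\varepsilon\|P\|/2$. By the Hahn–Banach and Riesz theorems, some signed measure $\xi$ on $[-a,a]$ of total variation at most $\varepsilon/2$ satisfies $\int P\,d\xi=P(t)-P(-t)$ for all such $P$.

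We may replace $\xi$ by its odd part. Its positive and negative parts $\xi_\pm$ are then mirror images, each of mass $\zeta\le\varepsilon/4$. With point masses $\delta_{\pm t}$, define
$$\Pi_+=\frac{\delta_t+\xi_-}{1+\zeta},\qquad\Pi_-=\frac{\delta_{-t}+\xi_+}{1+\zeta}.$$
These probability measures share their first $J$ moments. They are mirror images, so their common mean is zero.

Draw the client means $\beta_k$ independently from $\Pi_\pm$. One client's labels then have law $Q_\pm=\int P_\beta^m\,d\Pi_\pm(\beta)$, and $Q_-\ge\frac12P_{-t}^m$. For one label,
$$\frac{dP_\beta}{dP_{-t}}(y)=1+\frac{\beta+t}{\sqrt{1-t^2}}\cdot\frac{y+t}{\sqrt{1-t^2}},$$
and the last factor has mean zero and variance one under $P_{-t}$. Expanding the product over the $m$ labels in the resulting orthonormal basis gives
$$\chi^2(Q_+\|Q_-)\le2\sum_{j=J+1}^m\binom mj\frac{D_j^2}{(1-t^2)^j},\qquad D_j=\int(\beta+t)^j\,d(\Pi_+-\Pi_-).$$
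Here $|D_j|\le(2t)^j+2\zeta(2a)^j\le\varepsilon(2a)^j$ and $\binom mj\le(em/J)^j$, so the $j$-th summand is at most $\varepsilon^29^{-j}$. If $J=m$, the sum is empty. Otherwise $\chi^2\le\varepsilon^29^{-J}/4\le\varepsilon^2/(4X)$. In both cases the full data laws satisfy $\mathrm{KL}\le K\chi^2\le u/4$.

It remains to check the three constraints. Consider $\Pi_+$, as the other case is symmetric. Each client has $\beta_k\ne t$ with probability at most $\varepsilon/4$. Since $\varepsilon K\ge3u$, Chernoff's bound shows that at most $\varepsilon K$ clients do so, except with probability $(e/4)^{\varepsilon K}\le\delta$. By Hoeffding's inequality, except with probability $2\delta$,
$$\Big|\frac1K\sum_k\beta_k\Big|\le a\sqrt{\frac{2u}K}=\frac{8\sqrt2\,J}{\sqrt X}\,t\le23t,$$
where we used $J\le2\sqrt X$.

On these two events, let $p$ be uniform on the clients with $\beta_k=t$. The target mean is $t$, the weight error is at most $\varepsilon$, and the average discrepancy is zero. The agnostic discrepancy is at most $12t\le\Gamma$.

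By (16), for one of the two signs, the probability that the instance obeys the constraints and the test errs exceeds $4\delta-3\delta=\delta$. Some fixed instance obeying the constraints therefore has error probability above $\delta$. Hence $\mathfrak M\ge t/2$.

The maximum of the bounds from the three steps is at least $c\,\Phi(u)$. ∎

The two sides of Theorem 4 differ only inside a logarithm, and
$$\Phi(C+u)\le\sqrt{1+\log(1+C/u)}\ \Phi(u).$$
For fixed $C$ and $\gamma$, the rate is thus exact in all remaining parameters. It is also exact in $C$ in two ranges. If $\varepsilon^2K\le C+u$, the sampling term dominates $\omega_{C+u}(\varepsilon)$. If $\varepsilon^2K\ge(C+u)^2$, the two logarithms are comparable. For large $m$, the term $\omega_u$ has the same form as the Gaussian location rate of Kotekal and Gao [6]. The floor $\varepsilon/m$ has no counterpart in that model.

*Remark 3 (Two Learners Are Needed).* Take three clients with label means $1/4$, $1/4$ and $-1$. For $p=q$, the target mean is $-1/6$ and $\Gamma=0$. For $p=(1/2,1/2,0)$, the target mean is $1/4$, $\Delta=0$ and $\varepsilon=1/3$. The data law is the same in both cases, so no single learner attains $O(\min\{\Gamma,\Delta\})+o(1)$ as $m\to\infty$. Weighted ERM is consistent in the first case and has constant excess risk in the second.

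## 6 Conclusion

We have shown that the agnostic discrepancy in the *excess risk* bound of [20] can be removed when the estimated weights are within total variation distance $1/2-\gamma$ of the true ones, and that this fails at distance $1/2$. `FedVote` replaces it by a term that decreases with the local sample sizes and, down to a floor, with the number of clients. For balanced clients, the better of `FedVote` and weighted ERM is minimax optimal up to a factor $O(\sqrt{\log2C})$. Three questions remain open: closing this factor when $C+u<\varepsilon^2K<(C+u)^2$, proving matching lower bounds for unbalanced clients, and finding an efficient implementation for convex losses.
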